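# One Linear Solve per Timestep for Uniformly Parabolic Hamilton-Jacobi-Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory for implicit discretizations of Hamilton-Jacobi-Bellman (HJB) equations assumes that a nonlinear algebraic system is solved at every timestep. We show that for uniformly parabolic equations this system need not be solved. We consider equations on $\mathbb R^d$ with bounded, Lipschitz, time-independent data, controlled diffusion, finite activity jumps and regime switching. They are discretized by a nondegenerate positive coefficient method with a fixed stencil, mesh size $h$ and timestep $\tau$. Suppose that fixed point-policy iteration is started from the previous time level and stopped after any number of iterations, even one. The resulting scheme is in general not monotone. Nevertheless its maximum norm error is $O((\tau+h^2)^\alpha)$ for some $\alpha>0$, with no relation between $\tau$ and $h$. For American options in direct control form, with a payoff which is a finite maximum of $C^2$ functions, $m$ iterations per step give convergence if $\tau/(mh)\to0$. For the Black-Scholes put on a three point stencil this condition is also necessary.

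**Key words.** HJB equation, policy iteration, linearly implicit scheme, non-monotone scheme, viscosity solution, American option

**AMS subject classifications.** 65M06, 65M12, 49L25, 91G60

## 1. Introduction

Pricing under uncertain volatility, unequal borrowing and lending rates, or early exercise leads to Hamilton-Jacobi-Bellman (HJB) equations [8]. The relevant solution is the viscosity solution, and a scheme converges to it if it is stable, consistent and monotone [2]. Monotonicity matters in practice, since Crank-Nicolson timestepping can converge to a wrong price in the uncertain volatility model [19]. Fully implicit positive coefficient schemes are monotone for every timestep $\tau$ and mesh size $h$. Their drawback is the nonlinear system which must be solved at each step.

This system is usually solved by policy iteration [4, 8]. Huang, Forsyth and Labahn [9] introduced the cheaper *fixed point-policy iteration*, in which the jump and regime coupling terms are lagged. They gave conditions under which it converges on a fixed grid. In their experiments it needed about three to six iterations per step at every level of refinement.

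This raises a question which a fixed grid analysis cannot answer. Does a bounded number of iterations per step produce the viscosity solution as the grid is refined? The extreme case is one iteration, in which the control is read off the previous time level and one sparse linear system is solved. Schemes of this kind are in common use (see the numerical appendix of [1]). They are in general neither monotone nor continuous in the data (Remark 2.4).

Earlier work deals with the nonlinear system in other ways. Piecewise constant policy timestepping [20] keeps monotonicity at the cost of one linear solve for every control value. Filtered schemes [5] are kept close to a monotone scheme by construction. Policy iteration has also been analyzed at the PDE level, for controlled drift in [11], and recently for controlled diffusion under structural conditions by Miao [15]. In those results the number of iterations tends to infinity. For American options, the number of iterations needed for an exact solve is studied in [4, 21]. We know of no earlier convergence theorem for controlled diffusion which allows a fixed number of iterations per step while $\tau/h^2\to\infty$.

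We work on $\mathbb R^d$ with uniformly nondegenerate diffusion, bounded Lipschitz time-independent data, and the discretizations of Condition 2.3. Our main results are the following.

- With any positive number of iterations in each step, the error is at most $C(\tau+h^2)^\alpha$ for some $\alpha>0$ (Theorem 4.5). There is no restriction on $\tau/h^2$, on the dimension, or on the ellipticity ratio.
- For American options in direct control form, with a payoff which is a finite maximum of $C^2$ functions, $m$ iterations per step suffice if $\tau/(mh)\to0$ (Theorem 5.5).
- This condition is sharp. If $\tau/(mh)$ stays bounded away from zero, the three point scheme underprices the Black-Scholes put in the limit (Theorem 5.6).

The proofs rest on the observation that the *first increment* of each timestep satisfies a linear parabolic difference inequality. Its source is the residual left by the previous step, divided by $\tau$. Where the increment is bounded, the residual must therefore be small outside a set of small measure. Monotonicity is normally used at one node, where a test function touches the numerical solution. We instead produce a set of such nodes which is too large to fit inside the exceptional set.

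For this we need a discrete parabolic form of Lin's second derivative estimate [14, 23], uniform in $\tau/h^2$. We prove it by adapting Mooney's envelope argument for elliptic equations [16]. The contact nodes are obtained by sliding paraboloids, as in Savin [22]. Related discrete estimates are due to Kuo and Trudinger [13]. Caffarelli and Souganidis [6] used estimates in measure to obtain rates for monotone schemes. Miao [15] uses a growth estimate to show that the residual of policy iteration tends to zero in measure as the iteration count grows.

## 2. Truncated Fixed Point-Policy Iteration

### 2.1. Preliminaries

Let $x\in\mathbb R^d$, let the regime $j$ belong to a finite set $\mathcal S$, and let $t$ be the time to expiry. For a control $q\in Z$ define

$$\mathcal L^qu=\operatorname{tr}(a^qD^2u)+b^q\cdot Du,\qquad \mathcal J^qu(x,j)=\int u(x+\xi,j')\,\pi^q_j(d\xi,dj'),$$

and put $\mathcal Hu=\sup_{q\in Z}\{\mathcal L^qu+\mathcal J^qu-c^qu+f^q\}$. The coefficients and the payoff $\psi$ are functions of $(x,j)$. We consider

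$$u_t=\mathcal Hu \tag{2.1}$$

and its American counterpart

$$\min\{u_t-\mathcal Hu,\ u-\psi\}=0, \tag{2.2}$$

both with $u=\psi$ at $t=0$.

**Assumption 2.1.** There are constants $0<\nu\le1\le\Lambda$ such that:

(a) $Z$ is a compact metric space and $a^q,b^q,c^q,f^q$ are continuous in $q$. These functions and $\psi$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $x$.

(b) $a^q$ is symmetric and $a^q\ge\nu I$.

(c) The nonnegative measure $\pi^q_j$ is weakly continuous in $q$. Its second moment is at most $\Lambda$, and its mass is at most $c^q(x,j)$ for every $x$.

We use two standard facts. In the definition of a viscosity sub- or supersolution, $\mathcal J^q$ acts on the function itself.

**Proposition 2.2 (Known Results).** *Let Assumption 2.1 hold and let $T>0$.*

*(i) For (2.1) and (2.2), comparison holds on $[0,T]$ between bounded semicontinuous viscosity sub- and supersolutions. Each problem has a unique bounded solution $u$, which is Lipschitz in $x$ and $\frac12$-Hölder in $t$.*

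*(ii) For (2.1) there is $\gamma\in(0,1)$ such that the $C^{2+\gamma,1+\gamma/2}$ norm of $u$ on $\mathbb R^d\times[s,T]$ is at most $Cs^{-2}$ for $0<s<T$.*

For (i) see [7, 18] and, for systems, [3, 10]. By (i), the functions $\mathcal J^qu+f^q$ are Hölder continuous uniformly in $q$. Each component of $u$ thus solves a local Bellman equation with Hölder data, and (ii) is the interior Evans-Krylov-Schauder estimate [12, 23].

### 2.2. Discretization

We use the grid $h\mathbb Z^d$ and the times $t_n=n\tau$. Write

$$D_\tau v^n=\frac{v^n-v^{n-1}}{\tau},\qquad \eta=\tau+h^2 .$$

We always assume $\eta\le1$ and $\Lambda\tau\le\frac12$. Fix a finite stencil $\mathcal E\subset\mathbb Z^d$ containing the unit vectors $\pm e_i$. An operator

$$Lv(x)=\sum_{e\in\mathcal E}\omega_e\,\big(v(x+he)-v(x)\big)$$

is called *admissible* if

$$\omega_e\ge0,\qquad \omega_{\pm e_i}\ge\nu h^{-2},\qquad \sum_e\omega_e\le\Lambda h^{-2},\qquad \Big|\sum_e\omega_ehe\Big|\le\Lambda .$$

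The weights may depend in any way on the node and the time level. Taylor's formula bounds $|L\phi|$ by the first two derivatives of $\phi$ near the node.

**Condition 2.3.** The discrete forms $L^q,J^q$ of $\mathcal L^q,\mathcal J^q$ are independent of time and satisfy:

(i) $L^q$ is admissible, and $|\sum_e\omega^q_ehe-b^q|+|\frac12\sum_e\omega^q_eh^2ee^T-a^q|\le\Lambda h$.

(ii) $J^q$ is a nonnegative matrix with row sums at most $c^q$, and $|J^q\phi-\mathcal J^q\phi|\le\Lambda h(\|\phi\|_\infty+\operatorname{Lip}\phi)$.

(iii) For bounded $V$, the maximum in $HV=\max_{q\in Z}\{L^qV+J^qV-c^qV+f^q\}$ is attained at every node.

Throughout, $C$ denotes constants depending only on $d,\nu,\Lambda,\mathcal E$ and the time horizon.

### 2.3. The Algorithm

The fully implicit scheme is $D_\tau U^n=HU^n$. A policy $Q$ assigns a control to each node and regime. The splitting of [9] is

$$\mathcal A(Q)=I+\tau c^Q-\tau L^Q,\qquad \mathcal B(Q)=\tau J^Q,\qquad \mathcal C^n(Q)=U^{n-1}+\tau f^Q .$$

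By diagonal dominance, $\mathcal A$ and $\mathcal A-\mathcal B$ have nonnegative inverses on $\ell_\infty$, of norm at most one. Let $m_1,m_2,\ldots$ be arbitrary positive integers.

> **Algorithm 2.1** Truncated Fixed Point-Policy Iteration
>
> Set $U^0=\psi$. For $n=1,2,\ldots$:
>
> 1. Set $V^{n,0}=U^{n-1}$.
> 2. For $k=0,\ldots,m_n-1$, choose $Q^{n,k}$ to maximize each row of $-\mathcal A(Q)V^{n,k}+\mathcal B(Q)V^{n,k}+\mathcal C^n(Q)$, and solve
> $$\mathcal A(Q^{n,k})V^{n,k+1}=\mathcal B(Q^{n,k})V^{n,k}+\mathcal C^n(Q^{n,k}).$$
> 3. Set $U^n=V^{n,m_n}$.

**Remark 2.4 (Loss of Monotonicity).** Let $d=1$, $m_n=1$ and $HV=\max\{\Delta_hV,2\Delta_hV\}$, where $\Delta_h$ is the second difference quotient. Let $U^{n-1}\ge0$ vanish exactly at $0$ and $\pm h$. The controls tie at the origin. Let $V_1,V_2$ be the results of choosing the coefficient $1$ or $2$ there. Then $\tau\Delta_hV_1(0)=V_1(0)>0$, which gives $V_2>V_1$. Raising $U^{n-1}(0)$ slightly selects the coefficient $1$, and lowering it selects $2$. Thus smaller data can give a larger result, and the timestep map is discontinuous.

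## 3. Linear Difference Inequalities

In this section there are no regimes, and a node is a point $(x,t_n)$. The measure $|E|$ of a set of nodes is its cardinality times $h^d\tau$. For a central node $(\bar x,\bar t)$, let

$$\mathcal N_r=\{|x-\bar x|\le r,\ |t-\bar t|\le r^2\},\qquad \mathcal N_r^-=\mathcal N_r\cap\{t\le\bar t\}.$$

The letter $L$ denotes a given admissible operator. An inequality involving $L'$ is asserted for all admissible $L'$.

**Lemma 3.1 (Contact Nodes).** *There is $C$ with the following property. Let $0<r,\delta\le1$ and $\eta\le r^2/C$. Suppose that $v\ge0$ in $\mathcal N_r^-$, that $v(\bar x,\bar t)\le\delta r^2/16$, and that $D_\tau v-Lv\ge-1$ at the nodes of $\mathcal N_r^-$ where $v\le\delta r^2/4$. Then the nodes of $\mathcal N_r^-$ at which*

$$v\le\delta r^2/4,\qquad D_\tau v\le\delta,\qquad L'v\ge-C\delta \tag{3.1}$$

*have measure at least $\delta^{d+1}r^{d+2}/C$.*

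*Proof.* For $y\in\mathbb R^d$ with $|y-\bar x|\le r/4$, put $g=v+\delta|x-y|^2+\delta(\bar t-t)$. Let $\mu_n$ be the minimum of $g^n$ over $|x-\bar x|\le r$. It exceeds $\delta r^2/4$ at the first time level of $\mathcal N_r^-$, and is at most $\delta r^2/8$ at the last. Call $n$ a *record* if $\mu_n$ is smaller than $\delta r^2/4$ and than all earlier $\mu_k$.

At a record, a minimizer $x$ satisfies $|x-\bar x|\le3r/4$, so its stencil lies in the cylinder. Hence $D_\tau g\le0\le L'g$ there, and (3.1) follows. Since also $D_\tau g-Lg\ge-C$, we obtain

$$\mu_{n-1}-\mu_n\le C\tau,\qquad 0\le g^n(x+he_i)-g^n(x)\le Ch^2 .$$

By the first inequality, each $y$ has at least $\delta r^2/(C\tau)$ records. The middle term of the second is affine in $y_i$ with slope $-2\delta h$. A given node is therefore a minimizer at a record only for $y$ in a cube of side $Ch/\delta$. Integration over $y$ gives the result. ∎

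The next lemma lets us treat all ratios $\tau/h^2$ together. Put $n_h=\lfloor h^2/\tau\rfloor$.

**Lemma 3.2 (Nearby Nodes).** *Let $x_0,x_1$ be grid points with $|x_1-x_0|_1=ih$, and let $s\ge0$. Suppose that $F\ge0$ at all levels up to $n+n_h$, and that $D_\tau F-LF\ge-s$ at those levels where $|x-x_1|_1\le ih$. Then*

$$F^n(x_0)\le C(i)\,\big(F^{n+n_h}(x_1)+sh^2\big).$$

*Proof.* Put $\rho=\tau/h^2$, $\theta_1=1/(1+\Lambda\rho)$ and $\theta_2=\nu\rho\theta_1$, so that $\theta_1+\theta_2\le1$. For a nearest neighbour $x'$ of $x$, the hypotheses give

$$F^k(x)\ge\theta_1F^{k-1}(x)+\theta_2F^k(x')-\theta_1s\tau .$$

Take a lattice path $x_0=\xi_0,\ldots,\xi_i=x_1$, and set $F_{l,k}=F^{n+k}(\xi_l)+(l+k)\theta_1s\tau$. Then $F_{l,k}\ge\theta_1F_{l,k-1}+\theta_2F_{l-1,k}$, where terms with a negative index are omitted. Since $n_h\rho\le1$ and $(n_h+1)\rho\ge\max(1,\rho)$,

$$F_{i,n_h}\ge\binom{n_h+i}{i}\theta_1^{n_h}\theta_2^{\,i}F_{0,0}\ge\frac{e^{-\Lambda}}{i!}\Big(\frac{\nu}{1+\Lambda}\Big)^iF^n(x_0).$$

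Finally, $(n_h+i)\theta_1\tau\le(1+i)h^2$. ∎

Let $z$ be defined on $h\mathbb Z^d\times\tau\mathbb Z$ and let $s\ge1$. Call $(x,t_n)$ *$s$-regular* if there is $p\in\mathbb R^d$ such that

$$z^k(x')\ge z^n(x)+p\cdot(x'-x)-s\big(|x'-x|^2+t_n-t_k+h^2\big) \tag{3.2}$$

for all grid points $x'$ and all $k\le n$. Let $B_s$ be the set of nodes which are not $s$-regular.

**Proposition 3.3 (Most Nodes Are Regular).** *Suppose that $0\le z\le1$, that $z$ vanishes outside $\{|x|\le2,\ |t|\le4\}$, and that $D_\tau z-Lz\ge-1$ everywhere. Then $|B_s|\le Cs^{-\epsilon}$, where $\epsilon>0$ depends only on $d,\nu,\Lambda,\mathcal E$.*

*Proof.* The sets $B_s$ decrease with $s$. Nodes where $z=0$ are regular, so $|B_1|\le C$. It suffices to find a constant $M>1$ such that

$$|B_{Ms}|\le C\,|B_s\setminus B_{Ms}|\qquad\text{for all } s\ge1, \tag{3.3}$$

since then $|B_{Ms}|\le\frac{C}{C+1}|B_s|$.

Fix $s$. Let $\Gamma^n$ be the supremum of the affine functions of $x$ which lie below $z^k(x)+s|x|^2-st_k$ at all nodes with $k\le n$. It is finite and convex on $\mathbb R^d$, and nonincreasing in $n$. Put $\tilde z^n=\Gamma^n-s|x|^2+st_n$. Then $0\le\tilde z\le z$ at all nodes.

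For $y\in\mathbb R^d$ define $\Pi_y=2s(|x-y|^2-t)$ and

$$\mu_n(y)=\min_{x\in h\mathbb Z^d}(z+\Pi_y)^n,\qquad \tilde\mu_n(y)=\min_{x\in h\mathbb Z^d}(\tilde z+\Pi_y)^n,\qquad g_n=\mu_n-\tilde\mu_n\ge0 .$$

Minimizers lie within distance $C$ of $y$, where $(D_\tau-L)(z+\Pi_y)\ge-Cs$. At a minimizer for $\mu_n$ we have $L(z+\Pi_y)\ge0$. This and the monotonicity of $\Gamma^n$ give, with a constant $C_0\ge1$,

$$\mu_{n-1}\le\mu_n+C_0s\tau,\qquad \tilde\mu_n\le\tilde\mu_{n-1}-s\tau . \tag{3.4}$$

We measure sets of pairs $(y,n)$ by Lebesgue measure times $\tau$ times counting measure.

*Step 1: pairs which produce nodes of $B_s\setminus B_{Ms}$.* Suppose that

$$\mu_n(y)\le\mu_{n-1}(y)+3C_0^2s\tau, \tag{3.5}$$

and let $x$ be a minimizer for $\mu_n(y)$. Then $D_\tau(z+\Pi_y)\le Cs$ at $(x,t_n)$. Hence $L(z+\Pi_y)\le Cs$ there, and

$$0\le(z+\Pi_y)^n(x\pm he_i)-(z+\Pi_y)^n(x)\le Csh^2 . \tag{3.6}$$

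For a given node, this confines $y$ to a cube of side $Ch$.

Suppose in addition that $(x,t_n)$ is $s$-regular. Then (3.2) supplies an affine function in the definition of $\Gamma^n$, so that

$$\tilde z^n(x')\ge z^n(x)+p\cdot(x'-x)-s|x'-x|^2-sh^2.$$

With $p'=p+4s(x-y)$ it follows that

$$(z+\Pi_y)^n(x')\ge(\tilde z+\Pi_y)^n(x')\ge\mu_n+p'\cdot(x'-x)+s|x'-x|^2-sh^2 .$$

By (3.6), $|p'|\le Csh$. Minimizing over $x'$ gives $g_n(y)\le\lambda$, where $\lambda=C_1sh^2$ for a constant $C_1>0$.

Let $\mathcal U$ be the set of pairs $(y,n)$ which satisfy (3.5) and

$$g_n>\lambda,\qquad \mu_n\le\mu_k+3C_0^2s\tau+\lambda\quad\text{for all }k<n .$$

A minimizer for such a pair lies in $B_s$, by what we just proved. The last inequality shows that it is $Ms$-regular if $M$ is a large enough constant. Therefore

$$|\mathcal U|\le C\,|B_s\setminus B_{Ms}| . \tag{3.7}$$

*Step 2: counting time levels.* Let $\mathcal D=\{(y,n):g_n(y)>2\lambda\}$. We claim that

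$$|\mathcal D|\le2C_0|\mathcal U| . \tag{3.8}$$

Fix $y$, and note that $g_n=0$ for $|t_n|>4$. Consider a maximal run $n_1,\ldots,n_2$ of levels with $g_n>\lambda$ which contains a level with $g_n>2\lambda$. Let $R=n_2-n_1+1$. It suffices to show that at least $R/(2C_0)$ of its levels give pairs in $\mathcal U$.

Suppose that $R\ge2C_0$. Put $\rho_n=\min\{\tilde\mu_{n_1}+\lambda,\mu_{n_1},\ldots,\mu_n\}$. Then $\rho_{n_1}=\tilde\mu_{n_1}+\lambda$, and by (3.4)

$$\rho_{n_2+1}\le\tilde\mu_{n_2+1}+\lambda\le\rho_{n_1}-Rs\tau .$$

Each step lowers $\rho_n$ by at most $C_0s\tau$. Hence $\mu_n<\rho_{n-1}$ for at least $R/C_0-1\ge R/(2C_0)$ levels $n_1<n\le n_2$. At these levels $\mu_n<\mu_k$ for $n_1\le k<n$, and $\mu_n<\tilde\mu_{n_1}+\lambda\le\mu_k+\lambda$ for $k<n_1$. So $(y,n)\in\mathcal U$.

Suppose that $R<2C_0$. By (3.4), $g_n$ falls by at most $C_0s\tau$ per step. It falls by more than $\lambda$ within $R$ steps, so $\lambda\le2C_0^2s\tau$. For every $k<n_2$ we then have

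$$\mu_{n_2}\le\tilde\mu_{n_2+1}+\lambda+C_0s\tau\le\mu_k+3C_0^2s\tau .$$

Thus $(y,n_2)\in\mathcal U$, and (3.8) is proved.

*Step 3: nodes of $B_{Ms}$ produce pairs in $\mathcal D$.* Given a node $(x_0,t_n)$, take a subgradient $p_0$ of $\Gamma^n$ at $x_0$. Consider the cube of points $y$ with side $h/4$ and centre $(p_0+2sx_0)/(4s)$. For these $y$, convexity and the lattice inequality $h|x-x_0|_1\le|x-x_0|^2$ give

$$(\tilde z+\Pi_y)^n(x)\ge(\tilde z+\Pi_y)^n(x_0)+\tfrac s2|x-x_0|^2\qquad(x\in h\mathbb Z^d). \tag{3.9}$$

So $x_0$ is the unique minimizer, and the cubes of different nodes at level $n$ are disjoint.

Suppose that some $y$ in the cube has $(y,n+n_h)\notin\mathcal D$. The function $F=z+\Pi_y-\tilde\mu_{n+n_h}(y)$ is nonnegative up to level $n+n_h$. At a minimizer $x_1$ for $\mu_{n+n_h}(y)$ we have $F^{n+n_h}(x_1)\le2\lambda$. Lemma 3.2 with $i=0$ gives $F^n(x_1)\le Csh^2$. On the other hand, (3.4) and (3.9) give $F^n(x_1)\ge\frac s2|x_1-x_0|^2$. Hence $|x_1-x_0|\le Ch$, and a second use of Lemma 3.2 gives $F^n(x_0)\le Csh^2$. As $F\ge0$ up to level $n$, the node $(x_0,t_n)$ is $Ms$-regular if $M$ is a large enough constant.

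Consequently, if $(x_0,t_n)\in B_{Ms}$, then $(y,n+n_h)\in\mathcal D$ for all $y$ in its cube. So $|B_{Ms}|\le4^d|\mathcal D|$. Together with (3.7) and (3.8), this proves (3.3). ∎

**Corollary 3.4.** *There is $C$ with the following property. Let $0<r\le1$, $\eta\le r^2/C$ and $K,s>0$. Suppose that $|v|\le K$ and $D_\tau v-Lv\ge-K$ in $\mathcal N_{2r}$. Then*

$$v^n(x)-v^{n-1}(x)\le s\eta,\qquad L'v^n(x)\ge-s \tag{3.10}$$

*at all nodes of $\mathcal N_r$ outside a set of measure at most $Cr^{d+2}(K/(sr^2))^\epsilon$.*

*Proof.* Translate the centre to the origin and rescale $x$ by $r$ and $t$ by $r^2$. This preserves admissibility and reduces the claim to $r=1$.

Take a smooth cutoff $0\le\chi\le1$, equal to one on $\mathcal N_{5/4}$ and supported in $\mathcal N_{3/2}$. Put $z=C_2^{-1}\min\{(v+K)/(2K),\chi\}$ in $\mathcal N_2$ and $z=0$ elsewhere. A minimum of two supersolutions is a supersolution, so Proposition 3.3 applies for a large constant $C_2$.

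At an $s'$-regular node, (3.2) and $0\le z\le1$ imply $|p|\le Cs'$. Hence $z^n-z^{n-1}\le s'\eta$ and $L'z\ge-Cs'$ there. Since $z=(v+K)/(2KC_2)$ on $\mathcal N_{5/4}$, the claim follows with $s'=s/(CK)$. If this number is less than one, the claim is trivial. ∎

## 4. Convergence of the Truncated Iteration

In this section Assumption 2.1 and Condition 2.3 hold. The lemmas apply on any fixed time interval $[0,T]$.

**Lemma 4.1 (Bounded Iterates).** *We have $|V^{n,k}|\le\Lambda(1+t_n)$, $|U^n-\psi|\le C\sqrt{t_n}$, and*

$$\Big|\frac{V^{n,k+1}-U^{n-1}}{\tau}-L^{Q^{n,k}}V^{n,k+1}\Big|\le C . \tag{4.1}$$

*In particular $|D_\tau U-LU|\le C$ in each regime, for some admissible $L$.*

*Proof.* Let $G=\|U^{n-1}\|_\infty+\Lambda\tau$. If $|V^{n,k}|\le G$, the right side of the linear system is bounded in absolute value by $(1+\tau c^Q)G=\mathcal A(Q)G$. Hence $|V^{n,k+1}|\le G$. Induction gives the first bound, and (4.1) follows.

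Let $\psi_\rho$ be a mollification of $\psi$ at scale $\rho\le\sqrt T$. Then $|\psi_\rho-\psi|\le C\rho$ and $|L\psi_\rho|\le C/\rho$. The maximum principle gives $|U^n-\psi_\rho|\le C\rho+Ct_n/\rho$. Take $\rho=\sqrt{t_n}$. ∎

Define the first increment of step $n$, and the size of its negative part, by

$$Y^n=\frac{V^{n,1}-U^{n-1}}{\tau},\qquad \beta_n=\|\min(Y^n,0)\|_\infty .$$

**Lemma 4.2 (First Increment).** *For $n\ge1$ and $Q=Q^{n+1,0}$,*

$$(1+\tau c^Q-\tau L^Q)Y^{n+1}=HU^n, \tag{4.2}$$

$$Y^n-2\Lambda\tau\beta_n\le D_\tau U^n\le HU^n+\Lambda\tau\beta_n . \tag{4.3}$$

*Consequently*

$$D_\tau Y^{n+1}-L^QY^{n+1}+c^QY^{n+1}\ge-3\Lambda\beta_n, \tag{4.4}$$

*and $\beta_n\le C/\eta$.*

*Proof.* Within step $n$, put

$$X^k=\frac{V^{n,k+1}-V^{n,k}}{\tau},\qquad R^k=HV^{n,k}-\frac{V^{n,k}-U^{n-1}}{\tau}.$$

As in [9, Section 3], the choice of the policies gives

$$\mathcal A(Q^{n,k})X^k=R^k,\qquad R^{k+1}\ge\mathcal B(Q^{n,k})X^k . \tag{4.5}$$

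The equality for $k=0$ in step $n+1$ is (4.2). By induction, $X^k\ge-(\Lambda\tau)^k\beta_n$. Since $D_\tau U^n=\sum_kX^k$ and $R^{m_n}=HU^n-D_\tau U^n$, we obtain (4.3), and then (4.4).

The maximum principle now gives $\beta_{n+1}\le(1+3\Lambda\tau)\beta_n$. Finally $\beta_1\le C/\tau$ by Lemma 4.1, and $\beta_1\le\|H\psi\|_\infty\le C/h^2$. ∎

If the payoff has a concave kink, as a butterfly does, $\beta_1$ need not stay bounded under refinement. The next lemma shows that this effect decays in time.

**Lemma 4.3 (One-Sided Bound).** $\beta_n\le C/t_n$.

*Proof.* Let $t_n\beta_n$ take its maximum over $0<t_n\le T$ at time $\bar t$, with value $\bar t\beta>0$. Put $r^2=\theta\bar t$, where $\theta=\min\{1/132,\,1/(4\Lambda T)\}$. Let $C_*$ be a large constant. If $\eta>r^2/C_*$, then $\bar t\beta\le C$ by Lemma 4.2. So assume $\eta\le r^2/C_*$.

For $\bar t-4r^2\le t_n\le\bar t$ we have $\beta_n\le\frac{33}{32}\beta$. Choose a regime and a grid point $\bar x$ with $Y(\bar x,\bar t)\le-\frac{31}{32}\beta$. In that regime put $v=r^2(Y/\beta+\frac{33}{32})$. Then $v\ge0$ in $\mathcal N_r^-$ and $v(\bar x,\bar t)\le r^2/16$. Where $v\le r^2/4$ we have $Y\le-\frac34\beta$, and (4.4) gives $D_\tau v-L^Qv\ge-4\Lambda r^2\ge-1$.

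Lemma 3.1 with $\delta=1$ yields a set of nodes $(x,t_{n+1})$, of measure at least $r^{d+2}/C$, at which $Y\le-\frac34\beta$ and $L^QY\ge-C\beta/r^2$. For these nodes, (4.2) and (4.3) give

$$D_\tau U^n(x)\le-\tfrac34\beta+C\beta\tau/r^2\le-\tfrac12\beta .$$

By Lemma 4.1, either $\beta\le C$ and we are done, or $LU^n(x)<-\beta/4$ for all of them. In the second case apply Corollary 3.4 to $U$, with radius $2r$ and $s=\beta/4$. It gives $1\le C(\beta r^2)^{-\epsilon}$, and so $\bar t\beta\le C$. ∎

The following proposition takes the place of monotonicity. It is stated locally so that it can be used again in Section 5. Let $N=1+(d+1)/\epsilon$.

**Proposition 4.4 (Touching from Below).** *There is $C$ with the following property. Let $0<r,\delta\le1\le K$ and*

$$\eta\le C^{-1}r^2(\delta/K)^N . \tag{4.6}$$

*Fix a regime. Suppose that (4.2) holds in $\mathcal N_{3r}$, and that in this cylinder*

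$$|D_\tau U-LU|\le K,\qquad Y\ge-K,\qquad Y-K\tau\le D_\tau U\le HU+K\tau \tag{4.7}$$

*for some admissible $L$. Let $\phi$ satisfy $|D_\tau\phi|+|L\phi|\le K$ and $\phi\le U$ in $\mathcal N_r^-$, with $U-\phi\le\delta r^2/16$ at the centre. Then at some node of $\mathcal N_r^-$,*

$$U-\phi\le\delta,\qquad L'(U-\phi)\ge-C\delta,\qquad HU\le D_\tau\phi+2\delta . \tag{4.8}$$

*Proof.* Apply Lemma 3.1 to $(U-\phi)/(2K)$, with $\delta/(2K)$ in place of $\delta$. We obtain a set $E\subset\mathcal N_r^-$ with

$$|E|\ge C^{-1}(\delta/K)^{d+1}r^{d+2}.$$

On $E$ the first two inequalities of (4.8) hold, and $D_\tau U\le D_\tau\phi+\delta$. By (4.7), $Y\le3K$ on $E$.

Let $w=\min(Y,4K)$. By (4.2) and (4.7), wherever $Y^{n+1}\le4K$ we have

$$D_\tau Y^{n+1}-L^QY^{n+1}=\frac{HU^n-Y^n}{\tau}-c^QY^{n+1}\ge-CK .$$

Hence $|w|\le4K$ and $D_\tau w-L^Qw\ge-CK$ in $\mathcal N_{2r}$. Apply Corollary 3.4 with $s=\delta/(4\eta)$. The exceptional set has measure at most $Cr^{d+2}(K\eta/(\delta r^2))^\epsilon$. This is less than $|E|$ if the constant in (4.6) is large. So there is $(x,t_n)\in E$ such that $w$ satisfies (3.10) at $(x,t_{n+1})$.

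At this point $w^{n+1}(x)\le Y^n(x)+\delta/4<4K$. Thus $Y^{n+1}(x)=w^{n+1}(x)$, and since $Y\ge w$, also $L^QY^{n+1}(x)\ge-s$. Now (4.2), (4.7) and (4.6) give

$$HU^n(x)\le Y^n(x)+\frac\delta4+4\Lambda K\tau+\tau s\le D_\tau U^n(x)+\delta .$$

This proves the third inequality of (4.8). ∎

**Theorem 4.5 (Convergence of the Scheme).** *Let Assumption 2.1 and Condition 2.3 hold, and let $u$ be the viscosity solution of (2.1). For each $T>0$ there are $C$ and $\alpha>0$ such that Algorithm 2.1 satisfies*

$$\max_{t_n\le T}\|U^n-u(\cdot,t_n)\|_\infty\le C(\tau+h^2)^\alpha$$

*whenever $\tau+h^2\le1$ and $\Lambda\tau\le\frac12$. The constants do not depend on the integers $m_n\ge1$ or on the choice of maximizing policies.*

*Proof.* Choose $\alpha>0$ with $5\alpha<\gamma/2$ and $(2+5N)\alpha<1$, and put $r=\eta^\alpha$. By Lemma 4.1 we may assume that $\eta$ is small. Proposition 2.2, Condition 2.3 and Lemma 4.3 then give, for $r^2\le t_n\le T+1$,

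$$\beta_n+|D_\tau u|+|L'u|\le Cr^{-4},\qquad \Lambda\tau\beta_n\le r,\qquad |D_\tau u-Hu|\le Cr^{-4}\eta^{\gamma/2}\le r . \tag{4.9}$$

For $t_n\le10r^2$ we have $|U-u|\le Cr$, by Lemma 4.1 and Proposition 2.2(i).

*Upper bound.* Let $Q$ attain the maximum in $HU^n$. For $t_n\ge r^2$, (4.3) and (4.9) give

$$(\mathcal A(Q)-\mathcal B(Q))(U^n-u^n)\le U^{n-1}-u^{n-1}+2r\tau .$$

Hence $U-u\le Cr$ up to time $T$.

*Lower bound.* Let $A$ be a constant to be chosen. Let $G\ge0$ be the supremum of $u-U-Art$ over all nodes and regimes with $t\le T$, and put $\phi=u-Art-G$. Then $\phi\le U$ up to time $T$. There are a regime and a node $(\bar x,\bar t)$, with $\bar t\le T$, at which $U-\phi\le r^3/16$. If $\bar t\le10r^2$, then $G\le Cr$ and the proof is complete.

Otherwise $\mathcal N_{3r}$ lies in $r^2\le t\le T+1$. Proposition 4.4 applies with $\delta=r$ and $K=(C+A)r^{-4}$, because (4.6) holds for small $\eta$ by the choice of $\alpha$. Since $U\ge\phi$ in every regime, $J^q(U-\phi)\ge0$. At the node given by (4.8), therefore,

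$$D_\tau u-Ar+2r\ge HU\ge H\phi-C_3r\ge Hu-C_3r\ge D_\tau u-(C_3+1)r .$$

The third inequality uses the bound on the row sums of $J^q$. The constant $C_3$ does not depend on $K$ or $A$. Choosing $A=C_3+4$ rules out this case. ∎

## 5. American Options: Direct Control

### 5.1. Formulation

Following [4, 9], we discretize (2.2) by adding the control "exercise". Its rows of $\mathcal A$, $\mathcal B$ and $\mathcal C^n$ are those of $\Omega\tau I$, $0$ and $\Omega\tau\psi$. The scaling factor $\Omega>0$ is arbitrary and may depend on the grid. Algorithm 2.1 is otherwise unchanged. A node is *exercised* in an iteration if this control is selected there.

**Lemma 5.1 (Monotone Iterates).** *Under Assumption 2.1 and Condition 2.3:*

*(a) The iterates, in the order computed, are nondecreasing. They satisfy $\psi\le V^{n,k}\le\psi+C\sqrt{t_n}$.*

*(b) At a node exercised in the computation of $V^{n,k+1}$, we have $V^{n,k+1}=V^{n,k}=\psi$ and $HV^{n,k}\le0$. At other nodes (4.1) holds.*

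*(c) At nodes not exercised during steps $n$ and $n+1$, (4.2) and (4.3) hold with $\beta_n=0$. Also $D_\tau U^n\le HU^n$ wherever $U^n>\psi$.*

*Proof.* Relations (4.5) hold with $\hat R^k=\max\{R^k,\Omega(\psi-V^{n,k})\}$ in place of $R^k$. In the first step $\hat R^0\ge0$, so all $X^k$ and $\hat R^k$ in that step are nonnegative. On passing from step $n$ to step $n+1$, the quantity $R$ increases by $D_\tau U^n\ge0$. Induction proves monotonicity. The bounds in (a), and (4.1), follow as in Lemma 4.1, because exercised nodes take the value $\psi$.

At an exercised node, $0\le\hat R^k=\Omega(\psi-V^{n,k})\le0$. So $V^{n,k}=U^{n-1}=\psi$ and $HV^{n,k}=R^k\le0$. At any other node, (4.5) holds as written. This gives (b) and (c). ∎

### 5.2. Convergence

**Assumption 5.2.** In each regime, $\psi=\max_i\psi_i$ for finitely many functions $\psi_i\in C^2(\mathbb R^d)$.

Take a sequence of grids with $\eta\to0$. Let $\overline u$ and $\underline u$ be the upper and lower half-relaxed limits of $U$ [2]. By Lemma 5.1 they equal $\psi$ at $t=0$, and $\underline u\ge\psi$ is nondecreasing in $t$.

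If $q_h\to q$ and $x_h\to x$, the rows of $J^{q_h}$ at $x_h$ converge weakly to the measure defining $\mathcal J^q$ at $x$. So if $V_h$ are iterates at times tending to $t$, Fatou's lemma for weakly convergent measures gives

$$\mathcal J^q\underline u(x,t)\le\liminf J^{q_h}V_h(x_h)\le\limsup J^{q_h}V_h(x_h)\le\mathcal J^q\overline u(x,t). \tag{5.1}$$

By Lemma 5.1(c), $U$ is a subsolution of the monotone fully implicit scheme for (2.2). The argument of [2], with (5.1), shows that $\overline u$ is a viscosity subsolution. Thus, with no condition on $\tau/h$,

$$\overline u\le u, \tag{5.2}$$

where $u$ now denotes the solution of (2.2).

It remains to study $\underline u$. For the next two lemmas, let Assumption 5.2 hold and fix a regime. A smooth $\phi$ *touches* at $(\bar x,\bar t)$, where $\bar t>0$, if $\underline u-\phi$ has a local minimum there. Write

$$\mathcal H[\phi]=\sup_q\{\mathcal L^q\phi+\mathcal J^q\underline u-c^q\underline u+f^q\}.$$

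**Lemma 5.3 (Smooth Fit).** *Suppose that $m_n\ge m$ for all $n$, and that $\tau/(mh)\to0$. If $\phi$ touches at a point where $\underline u=\psi_i$, then $D\phi=D\psi_i$ at that point.*

*Proof.* Normalize $\phi$ so that $\chi=\phi-\psi_i$ vanishes at the point $(\bar x,\bar t)$, and suppose that $D\chi\ne0$ there. Choose $\theta\in(0,1)$ so that $D\psi_i+\theta D\chi$ differs there from each of the finitely many gradients $D\psi_l$. For $S>0$ put

$$\Phi=\psi_i+\theta\chi+S\chi^2-|x-\bar x|^2-(t-\bar t)^2 .$$

Near the point, $\underline u\ge\psi_i+\max(\chi,0)$. So $\underline u-\Phi$ has a strict local minimum at $(\bar x,\bar t)$.

Assign to $V^{n,k}$ the time $t_{n-1}+k\tau/m_n$. By monotonicity, including these iterates does not change $\underline u$. Minimize $V-\Phi$ over all iterates and grid points in a small closed neighbourhood of $(\bar x,\bar t)$. Along a subsequence, the minimizers $(x_h,t_h)$ tend to $(\bar x,\bar t)$. Let $V^{n,k+1}$ be the minimizing iterate.

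Suppose that $x_h$ is not exercised in its computation. Then (4.1) and minimality give

$$L^{Q^{n,k}}\Phi(x_h,t_h)\le C+\frac{\Phi(x_h,t_h)-\Phi(x_h,t_{n-1})}{\tau}.$$

If this happens infinitely often, then $2\nu S|D\chi(\bar x,\bar t)|^2$ is bounded by a constant independent of $S$. Fix $S$ so large that this is impossible.

Thus $x_h$ is exercised on all fine grids. Along a further subsequence, $V^{n,k}(x_h)=V^{n,k+1}(x_h)=\psi_l(x_h)$ for a fixed $l$. The function $V^{n,k}-\psi_l$ is nonnegative and vanishes at $x_h$, and $HV^{n,k}(x_h)\le0$. By admissibility, this function is $O(h^2)$ at each nearest neighbour $x'$ of $x_h$. The times of $V^{n,k}$ and $V^{n,k+1}$ differ by at most $\tau/m$, so minimality gives

$$\psi_l(x')-\psi_l(x_h)\ge\Phi(x',t_h)-\Phi(x_h,t_h)-O(h^2+\tau/m).$$

Divide by $h$ and pass to the limit for all $2d$ neighbours. We get $D\Phi=D\psi_l$ at $(\bar x,\bar t)$, contrary to the choice of $\theta$. ∎

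**Lemma 5.4.** *If $\phi$ touches at a point where $\phi_t<\mathcal H[\phi]$, then for some $i$ we have $\underline u=\psi_i$ and $\mathcal H[\psi_i]\le0$ at that point.*

*Proof.* We may assume that the minimum is strict. Suppose first that some neighbourhood of the point contains no exercised node on all sufficiently fine grids. Along a subsequence, local minimizers of $U-\phi$ tend to the point, and the minimum values converge to that of $\underline u-\phi$.

By Lemma 5.1, we can apply Proposition 4.4 at these minimizers to $\phi$ plus a constant, with $K$ fixed and $r=\delta=\eta^\alpha$. We obtain nodes tending to the point, at which $U$ tends to the value of $\underline u$ and

$$L^q\phi+J^qU-c^qU+f^q\le D_\tau\phi+C\delta\qquad\text{for all } q .$$

By (5.1), $\mathcal H[\phi]\le\phi_t$, a contradiction.

So along a subsequence there are exercised nodes tending to the point. We may assume that $\psi=\psi_i$ at all of them, for a fixed $i$. Then $\underline u=\psi_i$ at the point. At these nodes $V^{n,k}-\psi_i$ attains its minimum value zero, and Lemma 5.1(b) gives

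$$L^q\psi_i+J^qV^{n,k}-c^q\psi_i+f^q\le0 .$$

Now use (5.1). ∎

**Theorem 5.5 (Convergence for American Options).** *Let Assumptions 2.1 and 5.2 and Condition 2.3 hold. Suppose that at least $m$ iterations are taken in each step, where $m$ may depend on the grid. If $\tau,h\to0$ and $\tau/(mh)\to0$, then for any scaling factors $\Omega>0$ the direct control scheme converges locally uniformly to the viscosity solution of (2.2).*

*Proof.* By (5.2) and comparison, it suffices to show that $\underline u$ is a supersolution. Suppose that $\phi$ touches at $(\bar x,\bar t)$ with $\phi_t<\mathcal H[\phi]$. By Young's inequality, the mixed term in its Taylor expansion is bounded by a small multiple of $|x-\bar x|^2$ plus a large multiple of $(t-\bar t)^2$. So we may assume that $\phi=\phi_1(x)+\phi_2(t)$ and that the minimum is strict on a closed cylinder about the point.

For small $p\in\mathbb R^d$, let $(x_p,t_p)$ minimize $\underline u-\phi-p\cdot x$ on this cylinder. As $p\to0$, these points tend to $(\bar x,\bar t)$ and $\underline u(x_p,t_p)\to\underline u(\bar x,\bar t)$. Each $\mathcal J^q\underline u$ is lower semicontinuous. Hence there is $\kappa>0$ such that, for all small $p$,

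$$\mathcal H[\phi+p\cdot x](x_p,t_p)\ge\phi_2'(t_p)+\kappa .$$

Put $\chi_i=\phi_1-\psi_i$. Lemmas 5.3 and 5.4 give an index $i=i(p)$ with

$$\underline u(x_p,t_p)=\psi_i(x_p),\qquad p=-D\chi_i(x_p),\qquad \mathcal H[\psi_i](x_p,t_p)\le0 . \tag{5.3}$$

By monotonicity in time, $\underline u(x_p,t)=\psi_i(x_p)$ for all $t\le t_p$. Minimality then gives $\phi_2'(t_p)\ge0$. Subtracting the two inequalities for $\mathcal H$, we find $\sup_q\operatorname{tr}(a^qD^2\chi_i)\ge\kappa$ at $x_p$.

Restrict $p$ to a ball so small that every index occurring in it occurs along a sequence $p\to0$. For each such $i$, the matrix $D^2\chi_i(\bar x)$ has a positive eigenvalue. Hence, near $\bar x$, the function $\chi_i$ is strictly convex along every direction in some open double cone. Shrink the ball so that all $x_p$ lie in a convex neighbourhood of $\bar x$ where this holds.

Let $i(p)=i(p')=i$ and $t_p\le t_{p'}$. Then $\underline u(x_{p'},t_p)=\psi_i(x_{p'})$. Minimality of $(x_p,t_p)$ and (5.3) give

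$$\chi_i(x_{p'})\le\chi_i(x_p)+D\chi_i(x_p)\cdot(x_{p'}-x_p).$$

So $x_{p'}-x_p$ is not in the cone. The set $E_i=\{x_p:i(p)=i\}$ therefore lies in a Lipschitz graph, or is a single point if $d=1$. It has Lebesgue measure zero, and so does its image under the $C^1$ map $-D\chi_i$. By (5.3), these finitely many images cover a ball. This is a contradiction. ∎

### 5.3. Sharpness

Reisinger and Witte [21, Proposition 2.4] showed that, for a put, policy iteration moves the exercise boundary by at most one node per iteration. We use their observation to show that the condition of Theorem 5.5 cannot be weakened. The Black-Scholes put with unit strike and interest rate $\rho>0$ corresponds to

$$\mathcal Hu=au_{xx}+(\rho-a)u_x-\rho u,\qquad a>0,\qquad \psi=\max(1-e^x,0).$$

**Theorem 5.6 (Failure for the Put).** *Discretize this problem with $\mathcal E=\{\pm1\}$, subject to Condition 2.3. Take at most $m$ iterations per step, and let $\tau,h\to0$ with $\tau/(mh)\ge\kappa>0$. Then $\overline u(0,T)<u(0,T)$ for every $T>0$. In particular, with exactly $m$ iterations per step, the scheme converges to $u$ if and only if $\tau/(mh)\to0$.*

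*Proof.* For $x\le0$ and small $h$, we have $H(1-e^x)=-\rho+O(h)<0$. So a node $x\le-h$ is exercised whenever the current iterate equals $\psi$ at $x$ and $x\pm h$. After a total of $k$ iterations, the iterate therefore equals $\psi$ on $x\le-kh$. Hence $\overline u=\psi$ on $x<-t/\kappa$.

The European price is a lower bound for $u$. It is positive for $t>0$, and for $x\le0$ and small $t$ it is at least a positive multiple of $\sqrt t$. Since $\psi\le|x|$, we can choose $t_*\in(0,T)$ with $u(\cdot,t_*)>\psi$ on $I=[-2t_*/\kappa,1]$. The American price is nondecreasing in $t$, so $u-\psi\ge2\theta$ on $I\times[t_*,\infty)$ for some $\theta>0$.

In the interior of this strip, $u$ is a classical solution of the linear equation $u_t=\mathcal Hu$. Where $u-\overline u\le\theta$, we have $\overline u>\psi$, so $\overline u$ satisfies the subsolution inequality for that equation. Using (5.2), we see that $\min(u-\overline u,\theta)$ is a nonnegative viscosity supersolution in the strip. At time $t_*$ it equals $\theta$ on $(-2t_*/\kappa,-t_*/\kappa)$. It therefore dominates a classical solution with zero lateral data and nonzero nonnegative initial data. By the strong maximum principle, it is positive at $(0,T)$.

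The last assertion follows from Theorem 5.5 and from the first assertion applied to a subsequence. ∎

**Remark 5.7 (Average Iteration Counts).** Theorem 5.6 concerns a cap imposed in every step. For the put with $\tau$ proportional to $h$, the *average* number of iterations needed for exact solution is bounded [21]. Thus a bounded average does not justify a fixed cap, however large.

## 6. Verification of the Conditions

We check that discretizations satisfying Condition 2.3 are available. In one dimension the upstream weights

$$\omega^q_{\pm1}=a^qh^{-2}+\max(\pm b^q,0)\,h^{-1}$$

satisfy (i), after adjusting $\nu$ and $\Lambda$. So do the central weights for small $h$.

In higher dimensions, the lemma of Motzkin and Wasow [17] provides a finite symmetric stencil such that every symmetric matrix with eigenvalues in $[\nu/2,\Lambda]$ is a nonnegative combination of the matrices $ee^T$. Apply it to $a^q-\frac\nu2I$ and use second differences along these directions. Add the standard discretization of $\frac\nu2\Delta$ and upstream differences for the drift. This gives (i).

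Multilinear interpolation inside the jump integral gives (ii). Part (iii) holds if $Z$ is finite, or if the discrete operators are continuous in $q$.

In logarithmic price variables, Assumption 2.1 covers uncertain volatility and correlation models whose covariance matrices range over a compact set of positive definite matrices. It allows lognormal jumps. It also allows regime switching with rates $\lambda_{jk}$ and price jump factors $\xi_{jk}$, for which $\pi_j$ has mass $\lambda_{jk}$ at $(\log\xi_{jk},k)$, $k\ne j$.

Puts, spreads and butterflies are bounded and Lipschitz in these variables, so Theorem 4.5 applies to them. Puts, basket puts with positive weights, and puts on a minimum also satisfy Assumption 5.2. In particular, Theorem 5.5 applies to the regime switching American put of [9], discretized as in Section 2.

## 7. Conclusion

For uniformly parabolic HJB equations satisfying Assumption 2.1 and Condition 2.3, convergence to the viscosity solution does not require convergence of the nonlinear iteration. One policy update and one sparse linear solve per timestep give an algebraic rate, with no relation between timestep and mesh size. Early exercise in direct control form changes this. For the payoffs of Assumption 5.2, the condition $\tau=o(mh)$ is sufficient, and the Black-Scholes put shows that it cannot be improved.

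The exponent $\alpha$ produced by the proof is small, and we do not claim that truncation preserves first order accuracy. The analysis does not cover time-dependent coefficients, boundary conditions, or degenerate problems such as the withdrawal guarantee model of [9].

## References

[1] Y. Achdou, J. Han, J.-M. Lasry, P.-L. Lions, and B. Moll. Income and wealth distribution in macroeconomics: a continuous-time approach. *Review of Economic Studies*, 89:45–86, 2022.

[2] G. Barles and P.E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4:271–283, 1991.

[3] I.H. Biswas, E.R. Jakobsen, and K.H. Karlsen. Viscosity solutions for a system of integro-PDEs and connections to optimal switching and control of jump-diffusion processes. *Applied Mathematics and Optimization*, 62:47–80, 2010.

[4] O. Bokanowski, S. Maroso, and H. Zidani. Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47:3001–3026, 2009.

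[5] O. Bokanowski, A. Picarelli, and C. Reisinger. High-order filtered schemes for time-dependent second order HJB equations. *ESAIM: Mathematical Modelling and Numerical Analysis*, 52:69–97, 2018.

[6] L.A. Caffarelli and P.E. Souganidis. A rate of convergence for monotone finite difference approximations to fully nonlinear, uniformly elliptic PDEs. *Communications on Pure and Applied Mathematics*, 61:1–17, 2008.

[7] M.G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27:1–67, 1992.

[8] P.A. Forsyth and G. Labahn. Numerical methods for controlled Hamilton-Jacobi-Bellman PDEs in finance. *Journal of Computational Finance*, 11 (Winter):1–44, 2008.

[9] Y. Huang, P.A. Forsyth, and G. Labahn. Combined fixed point and policy iteration for Hamilton-Jacobi-Bellman equations in finance. *SIAM Journal on Numerical Analysis*, 50:1861–1882, 2012.

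[10] H. Ishii and S. Koike. Viscosity solutions for monotone systems of second-order elliptic PDEs. *Communications in Partial Differential Equations*, 16:1095–1128, 1991.

[11] B. Kerimkulov, D. Šiška, and Ł. Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM Journal on Control and Optimization*, 58:1314–1340, 2020.

[12] N.V. Krylov. *Nonlinear Elliptic and Parabolic Equations of the Second Order*. Reidel, 1987.

[13] H.-J. Kuo and N.S. Trudinger. Evolving monotone difference operators on general space-time meshes. *Duke Mathematical Journal*, 91:587–607, 1998.

[14] F.-H. Lin. Second derivative $L^p$-estimates for elliptic equations of nondivergent type. *Proceedings of the American Mathematical Society*, 96:447–451, 1986.

[15] L. Miao. Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions. arXiv:2609.15607, 2026.

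[16] C. Mooney. A proof of the Krylov-Safonov theorem without localization. *Communications in Partial Differential Equations*, 44:681–690, 2019.

[17] T.S. Motzkin and W. Wasow. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *Journal of Mathematics and Physics*, 31:253–259, 1953.

[18] H. Pham. Optimal stopping of controlled jump diffusion processes: a viscosity solution approach. *Journal of Mathematical Systems, Estimation, and Control*, 8:1–27, 1998.

[19] D.M. Pooley, P.A. Forsyth, and K.R. Vetzal. Numerical convergence properties of option pricing PDEs with uncertain volatility. *IMA Journal of Numerical Analysis*, 23:241–267, 2003.

[20] C. Reisinger and P.A. Forsyth. Piecewise constant policy approximations to Hamilton-Jacobi-Bellman equations. *Applied Numerical Mathematics*, 103:27–47, 2016.

[21] C. Reisinger and J.H. Witte. On the use of policy iteration as an easy way of pricing American options. *SIAM Journal on Financial Mathematics*, 3:459–478, 2012.

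[22] O. Savin. Small perturbation solutions for elliptic equations. *Communications in Partial Differential Equations*, 32:557–578, 2007.

[23] L. Wang. On the regularity theory of fully nonlinear parabolic equations I, II. *Communications on Pure and Applied Mathematics*, 45:27–76 and 141–178, 1992.
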